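\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{<#1>} }{\hfill\textit{Q.E.D.}\par\medskip}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Second-Order Risk of the Maximum Likelihood Estimator for a Regression Model, Uniformly in the Dimension, and the Sample Size It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regression model with $p$ random explanatory variables, an unknown scale and a known error density, the $\alpha$-divergence risk of the maximum likelihood estimator has a classical expansion up to the order $n^{-2}$, derived for fixed $p$. We determine when it remains valid as $p$ grows and $n/p\to\infty$. The standardized explanatory vector $x$ may have any dependence structure, provided that $|x|/\sqrt p$ has a bounded moment of some order $q>4$. The error density obeys smoothness and tail conditions that allow normal, $t$ and skew-normal errors, and the estimator is the unrestricted global maximizer. We take $|\alpha|<1$, or $\alpha=\pm1$ with the divergence capped. If the location score has third moment zero, as it does for symmetric errors, the remainder is always $o(p^2/n^2)$, uniformly over these designs. Otherwise this holds if and only if $n/p^{3/2+1/(q-2)}\to\infty$. In both cases the risk equals $(p+2)/(2n)$ up to a relative error $O(p/n)$, so a sample size proportional to $p$ achieves any prescribed risk.
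\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62J05

\section{Introduction}
Let $(y_1,x_1),\ldots,(y_n,x_n)$ be independent observations from the model
\[
y=\beta'\tilde x+\sigma\epsilon,\qquad \tilde x'=(1,x'),\qquad E[x]=0,\quad E[xx']=I_p .
\]
The error $\epsilon$ is independent of $x$ and has a known density $f$. The $d=p+2$ parameters $\beta$ and $\sigma$ are estimated by the maximum likelihood estimator (m.l.e.). Let $f_x$ and $\hat f_x$ be the true and the fitted density of $y$ at a new point $x$. For $|\alpha|<1$ the risk is
\[
\ED=E\Bigl[\frac4{1-\alpha^2}\Bigl(1-\int \hat f_x^{(1-\alpha)/2}f_x^{(1+\alpha)/2}\,dy\Bigr)\Bigr].
\]
For $\alpha=\pm1$ we use the corresponding Kullback--Leibler divergence at $x$, capped at $1$. Without a cap the risk can be infinite for every $n$, even for normal errors.

Sheena \cite{S17} applied his general formula \cite{S16} to this model and obtained, for fixed $p$,
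\begin{equation}\label{classical}
\ED=\frac{p+2}{2n}+\frac{Q}{n^2}+o(n^{-2}).
\end{equation}
The distribution of $x$ enters $Q$ only through
\[
M_1=E|x|^4,\qquad M_{2a}=\bigl|E[x\otimes x\otimes x]\bigr|^2,\qquad M_{2b}=\bigl|E[|x|^2x]\bigr|^2 .
\]
For exchangeable explanatory variables he found $Q$ to be quadratic in $p$ under normal and $t$ errors, and cubic under skew-normal errors. He concluded that $p/n$ governs the risk in the first two cases, while the third suffers from a curse of dimension. He then used \eqref{classical} to choose sample sizes, with $p$ as large as $99$. These conclusions depend on how the remainder grows with $p$, about which a fixed-$p$ expansion gives no information.

The question goes back to Huber \cite{Hu}, who derived formal expansions in powers of $p/n$ and noticed the bias caused by asymmetric errors. Portnoy \cite{Po} and Mammen \cite{Ma} obtained distributional approximations for contrasts when, roughly, $p^{3/2}/n\to0$. The same exponent appears for the Wilks approximation in \cite{CPZ}. For $p$ proportional to $n$, exact limits are known under random matrix models, for convex losses \cite{EK,DM} and some non-convex ones \cite{VDGK,LAP}. There are also universality results for strongly delocalized matrices \cite{DSL,GJKP}, and coordinatewise normality for strongly convex losses \cite{LBE}. For least squares, Mourtada \cite{Mo} obtained a relative error $O(p/n)$ under fourth-moment and small-ball conditions. For non-convex losses, Mei, Bai and Montanari \cite{MBM} obtained rates for sub-Gaussian designs, a bounded parameter set and $n\gtrsim p\log p$.

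We bound the remainder in \eqref{classical} uniformly in $p$, under a moment condition on $|x|$ alone. We need no independence between the explanatory variables, no small-ball condition, no concavity of the likelihood and no logarithmic factor in $n$. In this generality the Gram matrix may be singular with probability close to one. We also find the exact sample size below which skewness invalidates the second term.

Section \ref{results} states the results. Section \ref{global} locates the global maximizer of the likelihood. Section \ref{risk} derives the risk from this, and Section \ref{summary} summarizes. Two moment calculations are placed in the appendices.

\section{Risk of m.l.e. uniformly in the dimension}\label{results}
Put $\ell_0(\epsilon;u,s)=s-\log f(e^{-s}(\epsilon-u))$. We assume the following.
\begin{itemize}
\item[(F1)] $f$ is positive and of class $C^5$, and $f(y)\le C(1+|y|)^{-1-\nu}$ for some $C,\nu>0$.
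\item[(F2)] For every $R$, the suprema over $|u|,|s|\le R$ of the absolute partial derivatives of $\ell_0$ in $(u,s)$ of order at most five have finite moments of all orders. So does $\sup_{u\in\mathbb R,\,|s|\le R}|\ell_0|/(1+u^2)$.
\end{itemize}
These conditions hold for the normal, skew-normal and logistic densities, finite normal mixtures, and all $t$ densities including the Cauchy density.

Let $n\ge p+2$. If the maximizer is not unique, we choose the fitted values and $\hat\sigma$ measurably and equivariantly under $y_i\mapsto cy_i+b'\tilde x_i$ $(c>0)$, and take any $\hat\beta$ giving these fitted values. If no maximizer exists, we use least squares.

With $\psi=-f'/f$ and $I=E\psi^2(\epsilon)$, define
\[
\gamma=E[\psi^3]/I^{3/2},\qquad \kappa_2=E[(\psi')^2]/I^2,\qquad \kappa_4=E[\psi^4]/I^2 .
\]
Symmetric errors have $\gamma=0$. Fix $4<q\le\infty$. We describe the design by
\[
\lambda(x)=\frac{|x|^2+2}{n},\qquad h=\|\lambda\|_{L^{q/2}},\qquad A=\sup_{|b|=1}\bigl(E(b'x)^4\bigr)^{1/2}.
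\]
Let $\mathcal X_p(q,K)$ be the class of standardized distributions with $\|\,|x|^2\|_{L^{q/2}}\le Kp$. On this class $d/n\le h\le Kd/n$.

\begin{thm}\label{T1}
Assume (F1), (F2) and $|\alpha|\le1$. There are constants $C,c>0$ depending only on $f,\alpha,q$ such that, for all $p$, all $n\ge p+2$ and all standardized $x$ with $h<\infty$,
\begin{equation}\label{main}
\Bigl|\ED-\frac{p+2}{2n}-\frac Q{n^2}\Bigr|\le Ch^2\Bigl(h^c+\one\{\gamma\ne0\}\min(1,hA)\Bigr).
\end{equation}
Here
\begin{equation}\label{Q}
Q=\Bigl(\frac{3\kappa_2}8+\frac{(1+3\alpha^2)\kappa_4}{96}\Bigr)M_1
+\gamma^2\Bigl(\frac{2\alpha-3}{48}M_{2a}+\frac{1+2\alpha}{32}M_{2b}\Bigr)+Q_0(p),
\end{equation}
where $Q_0$ is a polynomial of degree at most two that depends only on $f$ and $\alpha$.
\end{thm}
For a fixed distribution of $x$ the right side of \eqref{main} is $o(n^{-2})$. Hence $Q$ is the classical coefficient.

\begin{thm}\label{T2}
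Assume (F1), (F2), $|\alpha|\le1$ and $K\ge3$. Along a sequence with $n/p\to\infty$,
\[
\sup_{\mathcal X_p(q,K)}\Bigl|\ED-\frac{p+2}{2n}-\frac Q{n^2}\Bigr|=o\Bigl(\frac{p^2}{n^2}\Bigr)
\]
holds if and only if
\[
\gamma=0\qquad\text{or}\qquad n\big/p^{\frac32+\frac1{q-2}}\to\infty .
\]
\end{thm}

We note three consequences.
\begin{enumerate}
\item Bessel's inequality gives $M_{2a},M_{2b}\le M_1\le n^2h^2$. So $Q$ cannot grow like $p^3$ on $\mathcal X_p(q,K)$, and $\ED=d/(2n)+O(d^2/n^2)$ there for every $f$ as above. In particular $\ED\le t$ whenever
\[
n\ge(p+2)\Bigl(\frac1{2t}+C\Bigr),\qquad C=C(f,\alpha,q,K).
\]
\item By Minkowski's inequality, a common bound on the $q$-th moments of the coordinates puts $x$ in such a class. The four designs of \cite[Section 3]{S17} qualify for $4<q<4.2$, and they also have bounded $A$. For them the expansion holds whenever $n/p\to\infty$, even with skewed errors.
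\item The coefficient of $M_1$ is always positive, so large fourth moments increase $Q$. For normal errors it is $(13+3\alpha^2)/32$, whereas \cite{S17} reports $(3\alpha^2-8\alpha-27)/32$. The difference is accounted for by the line \texttt{ll12} of the program there, in which $\eta_{(00)(00)}$ stands in place of $\eta_{(00)00}$.
\end{enumerate}

\section{The global maximizer of the likelihood}\label{global}
\subsection{Notation and reductions}
Implicit constants depend only on $f,\alpha,q$. We may assume that $h$ is small, since otherwise \eqref{main} is trivial. Note that $1/n\le h$. Put
\[
\delta=\min(q/2-2,1),\qquad \tau=h^{\delta/40},\qquad L=\log(1/h).
\]
We write $P_n$ for the average over the sample, $\bm x=(x_1,\ldots,x_n)$, and $|\cdot|$ for Euclidean and Frobenius norms. We use the following conventions.
\begin{itemize}
\item $O(h^\infty)$ is smaller than every power of $h$.
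\item $O_2(t)$ has $L^2$ norm $\lesssim t$. For an array $(w_i)$ this norm is $(EP_n|w_i|^2)^{1/2}$.
\item $\zeta$ is a nonnegative random variable with $E\zeta\lesssim\tau h^2$. It may change from line to line, but never depends on the argument $e$.
\item $\xi$ is sub-Gaussian if $P(|\langle w,\xi\rangle|>t|w|)\le2e^{-ct^2}$ for all $w$ and $t>0$.
\end{itemize}

By equivariance take $\beta=0$ and $\sigma=1$. Choose $c_1=I^{-1/2}$, $c_2$ and $c_3>0$ so that
\[
\ell(\epsilon;v)=\ell_0(\epsilon;c_1v_1+c_2v_2,c_3v_2)-\ell_0(\epsilon;0,0),\qquad v\in\mathbb R^2,
\]
has Fisher information $I_2$ at $v=0$. After a linear change from $(\beta,\log\sigma)$ to $\theta=(\theta_0,\ldots,\theta_p,\theta_\sigma)$, the m.l.e.\ $\hat\theta$ minimizes
\[
\mathcal L(\theta)=P_n\ell(\epsilon_i;B_i\theta),\qquad
B=\begin{pmatrix}\tilde x'&0\\0&1\end{pmatrix},\qquad E[B'B]=I_d,\quad |B|^2=n\lambda .
\]

\begin{lem}\label{scale}
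There is a constant $s_0\ge1$ such that, outside an event of probability $O(h^3)$, a maximizer exists and $|\hat\theta_\sigma|\le s_0$.
\end{lem}
\begin{pf}
Fix $\pi_0>0$ with $(1-\pi_0)(1+\nu)>1$, and $t>0$ with $4t\sup f\le\pi_0$. The slabs $\{|\epsilon-b'\tilde x|\le t\}$ form a class of VC dimension $O(d)$, and $d/n\le h$. So with probability $1-O(e^{-cn})$ each slab contains at most $\pi_0n$ observations. By (F1) the mean negative log-likelihood is then at least
\[
\log\sigma+(1-\pi_0)(1+\nu)\log(1+t/\sigma)-C ,
\]
which tends to infinity with $|\log\sigma|$. At the true parameter it is bounded by a constant with probability $1-O(n^{-3})$. For bounded $\log\sigma$ it is coercive in the fitted values.
\end{pf}

Next we flatten the loss at infinity. Let
\[
b_0(\epsilon)=\min\bigl(1,\inf\{\ell(\epsilon;v):|v|\ge R/2,\ |v_2|\le s_0\}\bigr).
\]
We have $b_0\ge\log f(\epsilon)-C$, and $b_0\uparrow1$ as $R\to\infty$. Fix $R\ge4$ with $Eb_0\ge1/2$. Take a smooth $\varrho:\mathbb R^2\to[0,1]$ that equals $1$ on $|v|\le R/2$ and $0$ on $|v|\ge R$. Define
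\[
\bar\ell=\varrho\ell+(1-\varrho)b_0,\qquad k(v)=E\bar\ell(\epsilon;v),\qquad g(v)=\min(|v|^2,1).
\]
By (F2) there is $W(\epsilon)\ge1$, with all moments finite, that bounds $\bar\ell$ and its derivatives up to order five and satisfies
\begin{equation}\label{flat}
0\le\ell-\bar\ell\le W|v|^2\one\{|v|>1\}\qquad(|v_2|\le s_0).
\end{equation}
Since $E\ell$ is a Kullback--Leibler divergence, $k\gtrsim g$ and $\nabla^2k(0)=I_2$. Fix a smooth map $\chi$ with $\chi(v)=v$ for $|v|\le1$ and $\chi(v)=0$ for $|v|\ge2$.

Call $x$ \emph{regular} if $\lambda(x)\le\tau^8$. Put $X=B$ and $\bar\lambda=\lambda$ for regular $x$, and $X=0$, $\bar\lambda=0$ otherwise. Let $\Sigma=E[X'X]$, $\Delta=I_d-\Sigma$ and $\hat\Sigma=P_nX_i'X_i$. Markov's inequality gives
\begin{equation}\label{irr}
E[1+\lambda+\lambda^2;\ \lambda>\tau^8]+\tr\Delta/n\lesssim\tau^{16}h^2,\qquad E\bar\lambda^3\le\tau^8h^2 .
\end{equation}
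We also use
\begin{gather*}
z=-\nabla\ell(\epsilon;0),\quad J=\nabla^2\ell(\epsilon;0),\quad T=E\nabla^3\ell(\epsilon;0),\quad s_i=X_i'z_i,\quad S=P_ns_i,\\
\Lambda=XX'/n,\qquad \mu(x)=E[J\Lambda z\,|\,x]+\tfrac12T[\Lambda],\\
G(e)=E_xg(Be),\qquad G_n(e)=P_ng(X_ie).
\end{gather*}
Brackets after a tensor denote contraction, and $E_x$ integrates over a new point only. Note that $|\mu|\lesssim\bar\lambda$. Rosenthal's inequality gives, for a new point or a sample point $x$,
\begin{equation}\label{ros}
E\bigl[|XS|^j\,\big|\,x\bigr]\lesssim_j\bar\lambda^{j/2},\qquad j\ge2 .
\end{equation}

Split the sample into about $\tau^{-4}$ blocks, each of size about $\tau^4n$. For a block $\mathcal I$, and for $\mathcal I$ equal to the whole sample, let $\Sigma_{\mathcal I}=|\mathcal I|^{-1}\sum_{\mathcal I}X_i'X_i$. Let $r$ be the sum of $1+t^4$ over all eigenvalues $t$ of all these matrices with $|t-1|>\tau$. Let $\Pi$ be the spectral projection of $\hat\Sigma$ for $[1-\tau,1+\tau]$, and $\Pi^\perp=I_d-\Pi$. Then
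\begin{equation}\label{spec}
\tr(\hat\Sigma^j\Pi^\perp)\le r\quad(0\le j\le4),\qquad Er\lesssim n\tau^{11}h^2 .
\end{equation}
To prove the second bound, note that the summands of $\Sigma_{\mathcal I}-\Sigma$ and the sum of their variances have operator norm $O(\tau^4)$. The matrix Laplace transform bound \cite[Lemma 3.4]{Tr} gives $E\tr\cosh(\tau^{-2}(\Sigma_{\mathcal I}-\Sigma))\lesssim d\le nh$. So eigenvalues of $\Sigma_{\mathcal I}-\Sigma$ outside $[-\tau/2,\tau/2]$ contribute $nO(h^\infty)$. The matrix $\Delta\ge0$ has at most $2\tr\Delta/\tau$ eigenvalues above $\tau/2$. Weyl's inequalities and \eqref{irr} now give \eqref{spec}.

\subsection{Uniform bounds over the whole parameter space}
A vector $e$ with small $G_n(e)$ can have arbitrarily large fitted values at a few points. The next lemma shows that, up to a short vector, $e$ lies in a low-dimensional subspace determined by the positions of these points in \emph{one} block. This is in the spirit of sample compression \cite{LW}. The short vector is handled by the Gaussian-shift proof of the dual Sudakov inequality \cite[Section 3.3]{LT}.

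In Lemmas \ref{cover} and \ref{mult}, $\bm x$ is fixed and
\[
m_0=h^2+P_n\bar\lambda_i^2+\tau^{-4}r/n .
\]
By \eqref{spec}, $Em_0\lesssim h^2$.

\begin{lem}\label{cover}
Let $m\ge m_0$ and $h^2\le t\le1$. The set $\{e:G_n(e)\le m\}$ can be split into $N$ cells, where
\[
\log N\lesssim L^2nm(\tau^4+\tau^8/t^2),
\]
with the following property. For $e,\tilde e$ in the same cell there is $u=\Pi u$ such that
\begin{equation}\label{cell}
P_n(|X_iu|-t)_+^2+P_n\bigl[g(X_i(e-\tilde e-u))\one\{|X_ie|\wedge|X_i\tilde e|\le R\}\bigr]\le h^{20}.
\end{equation}
\end{lem}
\begin{pf}
Given $e$, choose a block $\mathcal I$ on which the average of $g(X_ie)$ is at most $m$. The set $\mathcal J=\{i\in\mathcal I:|X_ie|>1\}$ has at most $m|\mathcal I|$ elements. The matrix $\Gamma=|\mathcal I|^{-1}\sum_{\mathcal I\setminus\mathcal J}X_i'X_i$ satisfies
\[
e'\Gamma e\le m,\qquad \tr(\Sigma_{\mathcal I}-\Gamma)\le nm\tau^8 .
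\]
Let $\mathcal W$ be spanned by the range of $\Pi^\perp$ and the eigenvectors of $\Gamma$ with eigenvalue below $1/4$. Then $\dim\mathcal W\le2r+4nm\tau^8$ by Weyl's inequalities. The component of $e$ orthogonal to $\mathcal W$ lies in the range of $\Pi$ and has norm at most $2\sqrt m$. The space $\mathcal W$ depends only on $(\mathcal I,\mathcal J)$, and there are at most $C\tau^{-4}\exp(CLnm\tau^4)$ such pairs.

Consider the symmetric convex set
\[
\mathcal K=\{u=\Pi u:\ P_n(|X_iu|-t/4)_+^2\le h^{30}\}.
\]
It has probability at least $1/2$ under $N(0,\varsigma^2\Pi)$, where $\varsigma^2=t^2/(L^2n\tau^8)$. By symmetry, its translate by $u$ has probability at least $e^{-|u|^2/2\varsigma^2}/2$. A maximal family of disjoint translates $u_j+\mathcal K$ with $|u_j|\le2\sqrt m$ therefore has at most $2e^{2m/\varsigma^2}$ members. By maximality, $e=w+u_e$ with $w\in u_j+\mathcal W$ for some $j$ and $u_e\in2\mathcal K$.

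Clip the coordinates of $(X_iw)_i$ at $\pm(R+3)$. As $w$ runs over $u_j+\mathcal W$, the clipped vectors can be split into $\exp(CL(1+\dim\mathcal W))$ sets of $L^2(P_n)$-diameter at most $h^{15}$ \cite[Theorem 2.6.7]{VW}. A cell is specified by $\mathcal W$, $j$ and one of these sets.

Take $u=u_e-u_{\tilde e}\in4\mathcal K$, so that $e-\tilde e-u=w-\tilde w$. Outside a fraction $O(h^{30})$ of the indices, $|X_iu_e|$ and $|X_iu_{\tilde e}|$ are at most $2$. At such an index with $|X_ie|\wedge|X_i\tilde e|\le R$, the value $g(X_i(w-\tilde w))$ is at most the squared difference of the clipped vectors. This proves \eqref{cell}.

If $nm\ge\tau^{-4}$, multiplying the three counts gives the bound on $N$. If $nm<\tau^{-4}$, then $r=0$ and every $\mathcal W$ is $\{0\}$. In that case one cell suffices when $t^2\ge16nm\tau^8$, with $u=e-\tilde e$. For smaller $t$ the count $2e^{2m/\varsigma^2}$ obeys the bound.
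\end{pf}

The chaining in part (a) below follows the method of \cite{RV}.

\begin{lem}\label{mult}
Let $\xi=(\xi_i)$ be sub-Gaussian, and let $Z$ be either of the following processes.
\begin{itemize}
\item[(a)] $Z(e)=P_n\xi_i\varphi_i(X_ie)$, where $\varphi_i$ is Lipschitz, vanishes at $0$, is constant on $|v|\ge R$, and satisfies $|\nabla\varphi_i|\le\sqrt g+\bar\lambda_i$.
\item[(b)] $Z(e)=P_n\langle\xi_i,\chi(X_ie)\rangle$, where $\xi_i\in\mathbb R^2$ and $\Pi P_nX_i'\xi_i=0$.
\end{itemize}
Then $E\sup_e\bigl(|Z(e)|-\tau^{3/2}G_n(e)\bigr)\lesssim\tau^{3/2}m_0$.
\end{lem}
\begin{pf}
We show that, for each $m\ge m_0$,
\begin{equation}\label{shell}
\sup_{G_n(e)\le m}|Z(e)|\lesssim L^3\tau^2m\qquad\text{with probability }1-O(h^\infty).
\end{equation}
This suffices, because $G_n\le1$, only $O(L)$ dyadic values of $m$ are needed, and $|Z|\lesssim P_n|\xi_i|$ always. With probability $1-O(h^\infty)$ we have $P_n|\xi_i|^2\le L^2$ and $P_n(|\xi_i|-L)_+\le h^{10}$.

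(a) We have
\[
|\varphi_i(v)-\varphi_i(w)|\lesssim\sqrt{g(v-w)}\,\bigl(\sqrt{g(v)}+\sqrt{g(w)}+\bar\lambda_i\bigr)\one\{|v|\wedge|w|\le R\}.
\]
By \eqref{cell}, the vectors $(\varphi_i(X_ie))_i$ from one cell have $L^2(P_n)$-diameter $O(t\sqrt m)$. The whole family has diameter $O(\sqrt m)$. Apply Dudley's inequality in the $\psi_2$ norm \cite[Corollary 2.2.5]{VW} to representatives at the scale $t=h^2$. With probability $1-O(h^\infty)$ the supremum is at most a constant times
\[
Lh^2\sqrt m+L\sqrt{m/n}\int_{h^2}^1L\sqrt{nm}\,(\tau^2+\tau^4/t)\,dt\lesssim L^3\tau^2m .
\]

(b) Take $t=\tau^2$, and choose one representative $\tilde e$ in each cell, with $0$ among them. Since $P_n|\chi(X_i\tilde e)|^2\lesssim m$, a union bound gives
\[
\max|Z(\tilde e)|\lesssim L\sqrt{m\log N/n}\lesssim L^2\tau^2m
\]
with probability $1-O(h^\infty)$. Because $\chi$ is the identity on the unit ball,
\[
|\chi(v)-\chi(w)-b|\lesssim t\bigl(g(v)+g(w)\bigr)+(|b|-t)_++\sqrt{g(v-w-b)}\,\one\{|v|\wedge|w|\le R\}.
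\]
Use this with $v=X_ie$, $w=X_i\tilde e$ and $b=X_iu$. Since $P_n\langle\xi_i,X_iu\rangle=0$, \eqref{cell} gives $|Z(e)-Z(\tilde e)|\lesssim L\tau^2m$.
\end{pf}

\begin{lem}\label{ulln}
Let $\varphi(x,\epsilon;v)$ be Lipschitz in $v$, vanish at $v=0$, be constant on $|v|\ge R$, and satisfy $|\nabla\varphi|\lesssim W(\sqrt g+\bar\lambda)$. Then, simultaneously for all $e$,
\[
|P_n\varphi(x_i,\epsilon_i;X_ie)-E_{x,\epsilon}\varphi(x,\epsilon;Be)|\lesssim\tau G(e)+\zeta .
\]
Moreover $G_n\lesssim G+\zeta$ and $G\lesssim G_n+\zeta$.
\end{lem}
\begin{pf}
Replacing $B$ by $X$ costs $O(\tau h^2)$, and discarding $\{W>\tau^{-1/2}\}$ costs $O(h^\infty)$ in expectation. For the rest we use offset symmetrization \cite{LRS}. With independent random signs $\xi_i$,
\[
E\sup_e\bigl[|(P_n-E)\varphi|-\tau(G_n(e)+E_xg(Xe))\bigr]
\le2E\sup_e\bigl[|P_n\xi_i\varphi|-\tau G_n(e)\bigr].
\]
This is $O(\tau h^2)$ by Lemma \ref{mult}(a) applied to $\tau^{1/2}\varphi$. The choice $\varphi=g$ compares $G$ with $G_n$, and then $G_n$ can be removed from the bound.
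\end{pf}

\subsection{A stochastic expansion of m.l.e.}
Put $\mathcal T[u,w]=E_xX'T[Xu,Xw]$ and
\[
U_{ij}=-(X_i'J_iX_i-\Sigma)s_j-\tfrac12\mathcal T[s_i,s_j],\qquad U=n^{-2}\sum_{i\ne j}U_{ij}.
\]
This degenerate $U$-statistic is the usual centred second-order term of an m.l.e. We have $U=O_2(h)$; see Appendix \ref{appA}.

\begin{lem}\label{grad}
Let $F_i=\nabla\bar\ell(\epsilon_i;X_iS)$. There are random vectors $V$ and $\xi^\perp$ such that
\begin{equation}\label{Fdec}
F_i=\xi_i^\perp-X_iV+\mu(x_i)+O_2(\tau h),\qquad \Pi P_nX_i'\xi_i^\perp=0,\qquad V=U+O_2(\tau h).
\end{equation}
Given $\bm x$, both $\tau^{1/2}\xi^\perp$ and $(\tau n)^{1/2}V$ are sub-Gaussian.
\end{lem}
\begin{pf}
Let $H_{ij}=X_i\Pi X_j'/n$. The block matrix $H$ has operator norm at most $2$. Replacing $S$ by $\Pi S$ changes the array $F$ by $O_2(\tau h)$, because its conditional mean square change is $O(\tr(\hat\Sigma^2\Pi^\perp)/n)$. After this replacement, Taylor's formula gives the conditional mean
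\[
E[JH_{ii}z\,|\,\bm x]+\tfrac12T[(H^2)_{ii}]+O(\bar\lambda_i^{3/2}).
\]
Both $H_{ii}$ and $(H^2)_{ii}$ equal $\Lambda_i+O(\tau\bar\lambda_i+|X_i\Pi^\perp|^2/n)$. So by \eqref{irr} and \eqref{spec} this mean is $\mu(x_i)+O_2(\tau h)$.

Let $\bar W=\tau^{-1/6}$. Obtain $\epsilon_i^*$ by moving $\epsilon_i$ to a fixed point whenever $W(\epsilon_i)>\bar W$, and let $z_i^*$ be the corresponding centred score. Passing to
\[
F_i^*=\nabla\bar\ell\Bigl(\epsilon_i^*;\sum_jH_{ij}z_j^*\Bigr)
\]
costs $O_2(h^\infty)$. For a fixed array $w$, changing $\epsilon_j^*$ changes $\sum_i\langle w_i,F_i^*\rangle$ by at most a constant times
\[
\bar W^2|w_j|+\bar W\Bigl|\sum_iH_{ji}(\nabla^2\bar\ell)_iw_i\Bigr|+\bar W^3\sum_i|H_{ij}|^2|w_i| .
\]
Here the Hessians are evaluated before the change. The matrix $(|H_{ij}|^2)$ has bounded row and column sums. Hence the squares of these bounds sum to $O(\bar W^6|w|^2)$ at every configuration.

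If the squared coordinatewise oscillations of a function of independent variables sum to at most $v$ everywhere, then its deviations from the mean have tails at most $2e^{-t^2/2v}$ \cite[Theorem 6.7]{BLM}. So $\tau^{1/2}\xi$ is conditionally sub-Gaussian, where $\xi=F^*-E[F^*|\bm x]$. We have also shown $F_i=\xi_i+\mu(x_i)+O_2(\tau h)$. Define
\[
V=-\hat\Sigma^{-1}\Pi P_nX_i'\xi_i,\qquad \xi_i^\perp=\xi_i+X_iV,
\]
with the inverse taken on the range of $\Pi$. Then $\xi^\perp$ is an orthogonal projection of $\xi$, and $\xi\mapsto V$ has norm $O(n^{-1/2})$. The relation $V=U+O_2(\tau h)$ is verified in Appendix \ref{appA}.
\end{pf}

In particular, at a regular point $XV$ has conditional sub-Gaussian scale $O(\tau^{7/2})$. Together with \eqref{ros}, this shows that the events $\{W|XS|>\tau\}$ and $\{|XV|>\tau\}$ contribute $O(h^\infty)$ to every moment used below.

The remaining part $\hat e=\hat\theta-S-V$ nearly minimizes a deterministic function. Let $D(v)$ be the divergence at $x$ when $B\hat\theta=v$, so that $\ED=ED(B\hat\theta)$. It is bounded, and it is $C^5$ on some ball $|v|\le2r_0$ with $r_0\le1$. For $|\alpha|<1$ this follows from (F2) and H\"older's inequality. For $\alpha=1$ it follows from (F2), and for $\alpha=-1$ by inverting the affine map. Define
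\[
\Phi(e)=E_x\bigl[k(Be)+\langle\mu,\chi(Be)\rangle\bigr],\qquad \pi(e)=E_x\bigl[|Be|^2;\ |Be|>r_0/2\bigr].
\]

\begin{prop}\label{bias}
For every deterministic $e$ with $|e|\lesssim h$ there is $\zeta_e\ge0$ such that
\[
\Phi(\hat e)\le\Phi(e)+C\tau G(\hat e)+\zeta_e,\qquad E\zeta_e\lesssim\tau h^2+\pi(e).
\]
In particular $G(\hat e)\lesssim h^2+\zeta$.
\end{prop}
\begin{pf}
Let $\bar{\mathcal L}(\theta)=P_n\bar\ell(\epsilon_i;X_i\theta)$. We first show that, simultaneously for all $e\in\mathbb R^d$,
\begin{equation}\label{land}
\bar{\mathcal L}(S+V+e)=C_n+\Phi(e)+O(\tau G(e)+\zeta),
\end{equation}
where $C_n$ does not depend on $e$.

The function $\varphi(\epsilon;w)=\bar\ell(\epsilon;w)+\langle z,\chi(w)\rangle$ has mean $k(w)$. Differentiation in $a$ gives
\[
\bar\ell(a+w)-\bar\ell(a)=\langle\nabla\bar\ell(a),\chi(w)\rangle+\varphi(w)+O(W|a|g(w)).
\]
Take $a=X_iS$ and $w=b_i+v_i$, where $b_i=X_iV$ and $v_i=X_ie$. Apply Lemma \ref{ulln} to $\varphi-k$. Apply \eqref{Fdec} and Lemma \ref{mult}(b) to the linear term. The $O_2(\tau h)$ term $R_i$ of \eqref{Fdec} contributes $O(\tau G_n(V+e)+P_n|R_i|^2/\tau)$. Since $EP_n|b_i|^2\lesssim h^2$, we obtain
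\[
\bar{\mathcal L}(S+V+e)-\bar{\mathcal L}(S)=P_n\bigl[k(b_i+v_i)+\langle\mu_i-b_i,\chi(b_i+v_i)\rangle\bigr]+O(\tau G(e)+\zeta).
\]
Now $\nabla k=\chi+O(g)$, and both $\nabla^2k$ and $\nabla\chi$ equal $I_2+O(\sqrt g)$. So the bracket equals
\[
k(v_i)+\langle\mu_i,\chi(v_i)\rangle+\langle\mu_i,b_i\rangle-\tfrac12|b_i|^2+O\bigl(|b_i|(g(v_i)+|b_i|^2+|\mu_i|^2)\bigr).
\]
Another application of Lemma \ref{ulln} gives \eqref{land}.

Let $e$ be as in the statement and put $\theta^\circ=S+V+e$. Outside an event of probability $O(h^3)$, Lemma \ref{scale} applies and $|\theta^\circ_\sigma|\le1$. That event can be absorbed in $\zeta_e$, since $\Phi$ is bounded. By \eqref{flat} and \eqref{irr},
\[
\bar{\mathcal L}(\hat\theta)-\zeta\le\mathcal L(\hat\theta)\le\mathcal L(\theta^\circ)
\le\bar{\mathcal L}(\theta^\circ)+\zeta+P_n\bigl[W_i|B_i\theta^\circ|^2\one\{|B_i\theta^\circ|>1\}\bigr].
\]
The mean of the last term is at most a constant times
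\[
\pi(e)+E\bigl[W_1|B_1(S+V)|^2;\ |B_1(S+V)|>1/2\bigr].
\]
Regular points contribute $O(h^\infty)$ to the second summand. At an irregular point $S$ and $V$ do not involve $\epsilon_1$, and the contribution is $O(\tau^{-1}E[\lambda;\lambda>\tau^8])$. With \eqref{land} this proves the first claim. The second follows by taking $e=0$, since $\Phi\ge cG-Ch\sqrt G$.
\end{pf}

\section{Calculation of the risk}\label{risk}
Let $D_3$ and $D_4$ be the third and fourth derivatives of $D$ at $0$. The Hessian there is $I_2$. At a new point put $a=XS$, and define
\begin{gather*}
\Theta=E\Bigl\{\tfrac12|U|^2+\tfrac16D_3[a,a,a]+\tfrac12D_3[a,a,BU]+\tfrac1{24}D_4[a,a,a,a]\Bigr\},\\
\Psi(e)=\tfrac12|e|^2+\tfrac12ED_3[BB'/n,Be],\qquad e_0=-E[B'\mu].
\end{gather*}
We have $|e_0|\lesssim h$. Appendix \ref{appB} shows that
\begin{equation}\label{coef}
\Theta+\Psi(e_0)=Q/n^2+O(\tau h^2),\qquad T_{111}=-\gamma/2,\qquad D_{111}=-\alpha\gamma/2,
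\end{equation}
and that, at regular points,
\begin{equation}\label{mu}
\mu_1=(\gamma|x|^2/4+\text{const})/n .
\end{equation}
Let $D^\circ$ be a compactly supported $C^5$ function that equals $D(v)-|v|^2/2$ for $|v|\le r_0$.

\begin{lem}\label{riskl}
Let $e$ be deterministic with $|e|\lesssim h$. Suppose that
\[
EG(\hat e-e)+\pi(e)+\tau h^2\lesssim t^2\lesssim h^2 .
\]
Then $\ED=d/(2n)+\Theta+\Psi(e)+ED^\circ(Be)+O(ht)$.
\end{lem}
\begin{pf}
Put $w=B\hat\theta$ and $Y=\chi(w)-a$. Since $w=B(S+V)+B(\hat e-e)+Be$, we have $P(|w|>r_0)\lesssim t^2$. For $|b|\le1/2$,
\[
\chi(b+v)=b+\chi(v)+O(|b|\one\{|v|>1/2\}).
\]
Use this with $b=X(S+V)$ and $v=B\hat e$. Together with \eqref{irr} and Lemma \ref{grad} it gives
\begin{equation}\label{Y}
Y=XV+Be+O_2(t)=B(U+e)+O_2(t).
\end{equation}

This precision does not control the correlation of $Y$ with $a$, so we obtain that from equivariance. Let $S^*=P_nB_i'z_i$, so that $nS^*$ is the full score. Then $E|BS^*|^2=d/n$ and $BS^*=a+O_2(\tau h)$.

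Suppose that $\tilde x$ lies in the span of the $\tilde x_i$, and condition on $(\bm x,x)$. Under the parameter $\theta$, the vector $B\hat\theta$ is distributed as
\[
w+B\theta+(e^{c_3\theta_\sigma}-1)(w_1+c_2w_2/c_1,\ 0)' .
\]
Differentiate its $\chi$-expectation at $\theta=0$. Since $\nabla\chi=I_2$ on the unit ball and $\chi$ has compact support,
\[
E[\langle\chi(w),BS^*\rangle\,|\,\bm x,x]=\lambda\bigl\{1+O(P(|w|>1\,|\,\bm x,x))\bigr\}.
\]
The event that $\tilde x$ is outside the span has probability $O(\tau h^2)$. To see this, apply $G\lesssim G_n+\zeta$ to large multiples of a generic vector in the kernel of the design matrix. By \eqref{irr} and \eqref{ros} we conclude that $E\langle\chi(w),BS^*\rangle=d/n+O(\tau h^2)$. Therefore
\[
E|\chi(w)|^2=\frac dn+E|\chi(w)-BS^*|^2+O(\tau h^2)=\frac dn+E|U|^2+|e|^2+O(ht).
\]

Next, $D(w)=\frac12|\chi(w)|^2+D^\circ(a+Y)+O(\one\{|w|>r_0\})$, and
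\begin{multline*}
D^\circ(a+Y)=D^\circ(Y)+\tfrac16D_3[a,a,a]+\tfrac12D_3[a,a,Y]+\tfrac1{24}D_4[a,a,a,a]\\
+O(|a||Y|^2+|a|^3|Y|+|a|^5).
\end{multline*}
The remainder has mean $O(\tau h^2)$. Insert \eqref{Y}, and use $E[aa'|x]=X\Sigma X'/n=BB'/n+O_2(\tau h)$. Finally $|\nabla D^\circ(v)|\lesssim\min(|v|,|v|^2)$, and $|XV|\le\tau$ outside a negligible event. Hence $ED^\circ(Y)=ED^\circ(Be)+O(ht)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T1}]
Proposition \ref{bias} and Lemma \ref{riskl}, with $e=0$ and $t=h$, give $\ED=d/(2n)+O(h^2)$. This proves \eqref{main} when $\gamma\ne0$ and $hA$ exceeds any fixed small constant. Two cases remain.

\textit{Case 1: $\gamma=0$.} By \eqref{mu}, $\mu_1$ is constant on regular points. The second coordinate of $\chi(Be)$ does not depend on $x$ as long as $|Be|\le1$. Hence, with $\bar\mu=E\mu=O(h)$,
\[
\Phi(e)=E_x\phi(Be)+O(\tau G(e)+\tau h^2),\qquad \phi(v)=k(v)+\langle\bar\mu,\chi(v)\rangle .
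\]
The function $\phi$ is strongly convex near $0$, is bounded below by a positive constant away from $0$, and satisfies $\nabla\phi(-\bar\mu)=O(h^2)$. So
\[
\phi(v)-\phi(-\bar\mu)\ge cg(v+\bar\mu)-Ch^4 .
\]
Choose $e_*$ with $Be_*\equiv-\bar\mu$. Then $\pi(e_*)=0$ and $e_*=e_0+O(\tau h)$. Proposition \ref{bias} gives $EG(\hat e-e_*)\lesssim\tau h^2$. Lemma \ref{riskl} and \eqref{coef} give \eqref{main}, with error $O(\tau^{1/2}h^2)$.

\textit{Case 2: $\omega=hA$ is small.} We have $E|Be|^4\lesssim A^2|e|^4$, and $G$ is nondecreasing along rays. So $G(e)\gtrsim\min(|e|^2,A^{-2})$. Let $\zeta$ be the variable in the bound $G(\hat e)\lesssim h^2+\zeta$. On $\{\zeta\le h^2\}$, the vector $\hat e$ then lies in a ball $|e|\le C_1h$.

On this ball the Hessian of $\Phi$ is $I_d+O(\omega+\tau)$ in operator norm. Indeed $|\mu|\lesssim\tau$, and $E|Be||Bb|^2\lesssim A|e|$ for unit $b$. Also $\nabla\Phi(0)=-e_0$. So for $C_1$ large, $\Phi$ has an interior minimizer
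\[
e_*=e_0+O((\omega+\tau)h)
\]
on the ball. Use strong convexity and Proposition \ref{bias} on $\{\zeta\le h^2\}$, and $G(\hat e-e_*)\lesssim\zeta$ on the complement. This gives $EG(\hat e-e_*)\lesssim\tau h^2+\pi(e_*)$. By Lemma \ref{riskl} and \eqref{coef},
\begin{equation}\label{refined}
\ED-\frac d{2n}-\frac Q{n^2}=\Psi(e_*)-\Psi(e_0)+ED^\circ(Be_*)+O\bigl(h\sqrt{\tau h^2+\pi(e_*)}\bigr).
\end{equation}
Finally $\pi(e_*)\lesssim E|Be_*|^4\lesssim\omega^2h^2$ and $E|Be_*|^3\lesssim\omega h^2$. So \eqref{refined} is $O((\omega+\tau^{1/2})h^2)$. The theorem holds with $c=\delta/80$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T2}]
Put $\vartheta=\frac12+\frac1{q-2}$. Interpolating between the second and the $q$-th moment of $b'x$ gives $A\le(Kp)^\vartheta$ on $\mathcal X_p(q,K)$. Sufficiency follows from Theorem \ref{T1}.

For necessity, let $\gamma\ne0$ and pass to a subsequence on which $n/p^{1+\vartheta}$ is bounded. Put $N=\varepsilon n/p$, where the constant $\varepsilon$ is small enough that $N\le p^\vartheta$. Then $N\to\infty$. Let $Z$ equal $N$ with probability $1/(1+N^2)$, and $-1/N$ otherwise. With random signs $\rho_1,\ldots,\rho_p$, independent of each other and of $Z$, define the coordinates of $x$ by
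\[
x_{(1)}=(\rho_1+Z)/\sqrt2,\qquad x_{(j)}=\rho_j\sqrt{1+\rho_1}\quad(2\le j\le p).
\]
This vector is standardized. Since $|x|^2\le Z^2+2p$ and $\|Z^2\|_{L^{q/2}}\le p$, its distribution lies in $\mathcal X_p(q,3)$. Moreover
\[
A\lesssim N,\qquad m_3:=Ex_{(1)}^3\asymp N,\qquad m_1:=E[|x|^2x_{(1)}]=m_3+(p-1)/\sqrt2\asymp p .
\]
Thus $\omega\lesssim\varepsilon$, and Case 2 applies. The implicit constants below do not depend on $\varepsilon$.

By sign symmetry, the coordinates $2,\ldots,p$ of $e_0$ and $e_*$ vanish. Hence $|Be_*|\lesssim\varepsilon$ everywhere, and $\pi(e_*)=0$. By \eqref{mu}, the coordinate of $e_0$ belonging to $x_{(1)}$ is
\[
t=-\frac{\gamma m_1}{4n}+o(h),\qquad |t|\asymp h .
\]
Let $\mathbf u$ be the corresponding unit vector. The equation $\nabla\Phi(e_*)=0$ gives
\[
e_*-e_0=-\tfrac12EB'T[Be_0,Be_0]+O(\varepsilon^2h)=\frac\gamma4t^2m_3\,\mathbf u+O(\varepsilon^2h)+o(h).
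\]
The derivative of $\Psi$ at $e_0$ along $\mathbf u$ is $t+D_{111}m_1/(2n)=(1+\alpha)t+o(h)$. Also
\[
ED^\circ(Be_*)=-\frac{\alpha\gamma}{12}t^3m_3+O(\varepsilon^2h^2)+o(h^2).
\]
So \eqref{refined} becomes
\[
\ED-\frac d{2n}-\frac Q{n^2}=\frac{3+2\alpha}{12}\,\gamma t^3m_3+O(\varepsilon^2h^2)+o(h^2).
\]
The first term has absolute value of order $\varepsilon h^2$. For small $\varepsilon$ the remainder is therefore not $o(p^2/n^2)$.
\end{pf}

\section{Summary and Discussion}\label{summary}
The following statements hold under (F1) and (F2), on $\mathcal X_p(q,K)$ with $q>4$, for $|\alpha|<1$ or the capped divergences at $\alpha=\pm1$.
\begin{itemize}
\item The risk of the global m.l.e.\ is $(p+2)/(2n)$ with relative error $O(p/n)$. Skewness causes no curse of dimension for the size of the risk.
\item If $\gamma=0$, the classical second term is correct whenever $n/p\to\infty$. This includes the non-concave likelihoods of $t$ errors.
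\item If $\gamma\ne0$ and $K\ge3$, uniform validity of the second term requires exactly $n\gg p^{3/2+1/(q-2)}$. The exponent is $3/2$ when $|x|^2\le Kp$, and tends to $2$ as $q\downarrow4$. Below this threshold the bias can be of order one on a rare set of values of $x$, where linearization fails.
\item The constants are not numerical and the exponent $c$ has not been optimized. The results justify rules that take $n$ to be a multiple of $p+2$, but they do not certify a particular multiplier such as ten.
\end{itemize}

\appendix
\section{Verification of $V=U+O_2(\tau h)$}\label{appA}
We repeatedly use Bessel's inequality $|E[X'w]|^2\le E|w|^2$. It gives $E|U_{12}|^2\lesssim n^2h^2$, so $U=O_2(h)$. It also gives $n^{-3}E|\mathcal T[s_1,s_1]|^2\lesssim\tau^8h^2$.

Since $|\Pi P_nX_i'w_i|^2\le2P_n|w_i|^2$, and $\hat\Sigma^{-1}\Pi=\Pi+O(\tau)$ in operator norm, it suffices to prove
\begin{equation}\label{two}
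\Pi P_nX_i'(F_i-\mu_i)=-\Pi U+O_2(\tau h),\qquad \Pi^\perp U=O_2(\tau h).
\end{equation}

\medskip\noindent-- Proof of the first relation in \eqref{two} --\\
Let $S_{-i}=S-s_i/n$ and $a_i=X_iS_{-i}$, so that $X_iS=a_i+\Lambda_iz_i$. By \eqref{irr}, \eqref{ros} and Taylor's formula,
\[
F_i=(-z_i+J_ia_i)+J_i\Lambda_iz_i+\tfrac12\nabla^3\ell(\epsilon_i;0)[a_i,a_i]+O_2(\tau h).
\]
Apply $P_nX_i'$ to the three displayed terms. The first gives
\[
n^{-2}\sum_{i\ne j}(X_i'J_iX_i-\Sigma)s_j-(\Delta+\Sigma/n)S,
\]
and the last term here is $O_2(\tau h)$. The second term, and likewise $P_nX_i'\mu_i$, is an average of independent vectors with total variance $O(E\bar\lambda^3)$. So both may be replaced by their means.

Twice the third term is $P_n\mathcal T[S_{-i},S_{-i}]+\sum_iZ_i$, where $E|Z_i|^2\lesssim E\bar\lambda^3/n$. Every Hoeffding component of $Z_i$ involves the index $i$ and at most two others. Hence $E|\sum Z_i|^2\le3\sum E|Z_i|^2\lesssim\tau^8h^2$. Furthermore
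\[
P_n\mathcal T[S_{-i},S_{-i}]=\frac{n-2}{n^3}\sum_{i\ne j}\mathcal T[s_i,s_j]+\frac{n-1}{n^3}\sum_i\mathcal T[s_i,s_i].
\]
The last term is $EX'T[X\Sigma X'/n]+O_2(\tau h)$. Replacing $\Sigma$ by $I_d$ in it costs $O((\tr\Delta/n)^{1/2})$. The means thus add up to $E[X'\mu]$, and the off-diagonal sums add up to $-U$, both within $O_2(\tau h)$.

\medskip\noindent-- Proof of the second relation in \eqref{two} --\\
Split $-U$ into three parts. The first is
\[
n^{-2}\sum_{i\ne j}(X_i'X_i-\Sigma)s_j=(\hat\Sigma-I_d)S+O_2(\tau h),
\]
and $E|\Pi^\perp(\hat\Sigma-I_d)S|^2\lesssim Er/n$.

The second part is $n^{-2}\sum_{i\ne j}X_i'(J_i-I_2)X_is_j$. Given $\bm x$ it is degenerate in the errors. After applying $\Pi^\perp$, its conditional second moment is at most a constant times
\[
n^{-3}\sum_i|X_i\Pi^\perp|^2\tr(X_i\hat\Sigma X_i')\lesssim\tr\bigl((\hat\Sigma+\hat\Sigma^2)\Pi^\perp\bigr)/n\lesssim r/n .
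\]

The third part is $\frac12n^{-2}\sum_{i\ne j}\mathcal T[s_i,s_j]$, which is also conditionally degenerate. Let $X,\tilde X$ come from independent new points. After applying $\Pi^\perp$, its conditional second moment is at most a constant times
\[
n^{-2}E_{X,\tilde X}|X\Pi^\perp\tilde X'|\,|X\hat\Sigma\tilde X'|^2\le n^{-2}\sqrt r\,\bigl(nE_x|X\hat\Sigma|^4\bigr)^{1/2}.
\]
Since $|X\hat\Sigma|^4\lesssim|X|^4+|X|^2|X\hat\Sigma^2\Pi^\perp|^2$, we have $E_x|X\hat\Sigma|^4\lesssim n^2h^2+nr$. So the bound is $O(h\sqrt{r/n}+r/n)$. By \eqref{spec}, all three bounds have mean $O(\tau^2h^2)$.

\section{Calculation of \eqref{Q}, \eqref{coef} and \eqref{mu}}\label{appB}
Expanding the sums over the sample gives
\begin{multline*}
n^2\Theta=\tfrac12E\langle U_{12},U_{12}+U_{21}\rangle+\tfrac16ED_3[Xs_1,Xs_1,Xs_1]+ED_3[Xs_1,Xs_2,XU_{12}]\\
+\tfrac18ED_4[X\Sigma X',X\Sigma X']+O(n^2\tau h^2).
\end{multline*}
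The error accounts for factors $1-1/n$ and for the term $n^{-1}E|Xs_1|^4\lesssim n^2\tau^8h^2$.

Write $X^1,X^2$ for the rows of $X$. Each displayed term is a linear combination, with coefficients depending only on $f$ and $\alpha$, of quantities of three kinds:
\begin{itemize}
\item $\tr\Sigma^3$;
\item $E[\langle X^a,\Sigma^jX^b\rangle\langle X^c,\Sigma^lX^e\rangle]$ with $j,l\in\{0,1\}$;
\item inner products of two tensors $E[X^a\otimes X^b\otimes X^c]$, with $\Sigma$ inserted in at most two contractions.
\end{itemize}
By Bessel's inequality these tensors have norm at most $nh$. By \eqref{irr}, replacing $X$ by $B$ changes them by $O(n\tau h)$, and applying $\Delta$ in one slot leaves norm at most $(n\tr\Delta)^{1/2}=O(n\tau h)$. The other two kinds are handled directly by \eqref{irr}. So we may put $X=B$ and $\Sigma=I_d$ in $n^2\Theta$, and likewise in $n^2\Psi(e_0)$, at a cost of $O(n^2\tau h^2)$.

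The rows of $B$ are $(\tilde x',0)$ and $(0,1)$. A contraction involving the second row is zero or a polynomial in $p$ of degree at most two, because $x$ is standardized. Apart from $\tr I_d$, the remaining contractions are
\[
E|\tilde x|^4=M_1+2p+1,\quad |E\tilde x^{\otimes3}|^2=M_{2a}+3p+1,\quad \bigl|E[|\tilde x|^2\tilde x]\bigr|^2=M_{2b}+(p+1)^2 .
\]
Their coefficients involve only derivatives in $v_1$.

Rescale so that $I=1$. The identity $E\varphi'=E[\psi\varphi]$ gives
\[
E\psi''=E[\psi\psi']=\gamma/2,\qquad E[\psi^2\psi']=\kappa_4/3,\qquad E\psi'''=E[\psi\psi'']=\kappa_4/3-\kappa_2 .
\]
Since $z_1=\psi$ and $J_{11}=\psi'$, we obtain $E[J_{11}z_1]=\gamma/2$ and $T_{111}=-\gamma/2$. This proves \eqref{mu}. With $\alpha'=(1-\alpha)/2$, differentiating $D=(1-Ee^{-\alpha'\ell})/(\alpha'(1-\alpha'))$ gives
\[
D_{111}=-\alpha\gamma/2,\qquad D_{1111}=-\kappa_2+(1+3\alpha^2)\kappa_4/12 .
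\]
These formulas also hold at $\alpha=\pm1$, where $D(v_1,0)=k(\pm v_1,0)$ near zero. The resulting coefficients are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $M_1$ & $M_{2a}$ & $M_{2b}$\\
\hline
$\frac12E|U_{12}|^2$ & $\kappa_2/2$ & $-3\gamma^2/32$ & $0$\\
$\frac12E\langle U_{12},U_{21}\rangle$ & $0$ & $\gamma^2/32$ & $0$\\
$\frac16ED_3[Bs_1,Bs_1,Bs_1]$ & $0$ & $-\alpha\gamma^2/12$ & $0$\\
$ED_3[Bs_1,Bs_2,BU_{12}]$ & $0$ & $\alpha\gamma^2/8$ & $0$\\
$\frac18ED_4[BB',BB']$ & $D_{1111}/8$ & $0$ & $0$\\
$n^2\Psi(e_0)$ & $0$ & $0$ & $(1+2\alpha)\gamma^2/32$\\
\hline
\end{tabular}
\end{center}
Summing the columns, and collecting the polynomial terms in $Q_0$, gives \eqref{Q} and \eqref{coef}.

\end{document}
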